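# A Two-Thirds Law For The Change Of Basis Along Shadow Vertex Paths In Random LP-Polyhedra

Claude

*Autonomous unpublished manuscript*

*An upper bound under the rotation symmetry model, and the exact constant under Gaussian distribution*

## Abstract

Let $X=\{x\mid a_1^Tx\le1,\dots,a_m^Tx\le1\}\subset\mathbb R^n$, $m\ge n\ge3$, where the $a_i$ are independent with a common rotation symmetric distribution. When the objective is turned by an angle $\varphi\le\pi/2$, the shadow vertex algorithm follows the optimal vertex in $s$ pivot steps. Borgwardt bounded the expected value $\bar s$ of $s$. We ask what these steps achieve: in how many restrictions $D$ does the last basis differ from the first?

For every such distribution we prove

$$E_{m,n}(D)\le Const.\cdot\Big(1+\varphi^{2/3}\cdot n\cdot m^{\frac{2}{3(n-1)}}\cdot\min\{n,\ln\tfrac{em}{n}\}^{1/3}\Big).$$

For the Gaussian distribution with $m\ge3n$ we prove that

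$$D\,/\,\bar s^{\,2/3}\longrightarrow(3\pi/4)^{1/3}$$

in probability and in mean, whenever $\bar s\to\infty$ and $\bar s=o(n^{3/2})$. In that range, almost all basis exchanges cancel. The Gaussian case also shows that the exponent $2/3$ in the general bound is best possible.

## 1 The change of basis and its algorithmic relevance

We study the linear programs

$$\text{maximize }v^Tx\ \text{ on }\ X=\{x\mid a_1^Tx\le1,\dots,a_m^Tx\le1\}\subset\mathbb R^n,\qquad m\ge n\ge3,\tag{1}$$

in Borgwardt's rotation symmetry model (RSM): the $a_i$ are independent, with a common rotation invariant distribution on $\mathbb R^n\setminus\{0\}$. For fixed $v\ne0$, almost surely, (1) is unbounded or has a unique optimal vertex $x(v)$ with exactly $n$ active restrictions. Their index set is the basis $B(v)$.

Let $v,v'$ enclose an angle $\varphi\in(0,\pi/2]$. While the objective moves from $v$ to $v'$, the shadow vertex algorithm makes one pivot step for each change of the optimal vertex. Let $s$ count these steps, and put $\bar s=E_{m,n}(s)$. Let $S$ be the number of vertices of the projection of $X$ on $\operatorname{lin}(v,v')$. Rotating the pair within its plane shows that $\bar s$ is $\varphi/2\pi$ times the expected number of bounded edges of this projection. Hence

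$$\frac{\varphi}{2\pi}\,(E_{m,n}(S)-1)\le\bar s\le\frac{\varphi}{2\pi}\,E_{m,n}(S).\tag{2}$$

Borgwardt (1999) proved $E_{m,n}(S)\le Const.\cdot m^{1/(n-1)}n^2$ for all RSM-distributions. This bounds the effort spent on the path. We are interested in its net result,

$$D:=\#\big(B(v)\setminus B(v')\big),\tag{3}$$

with $D:=0$ if one of the two problems is unbounded. This figure has three interpretations.

1. Geometrically, $D$ is the dimension of the smallest face of $X$ containing both optimal vertices.
2. In sensitivity analysis, $D$ counts the binding restrictions that are misidentified when the objective is wrong by the angle $\varphi$.
3. For algorithms, $D$ is a lower bound on the length of any Simplex-Path between the two vertices. The remaining $s-D$ exchanges of the shadow vertex algorithm cancel.

The only earlier bound known to us is $D\le\min\{s,n\}$. For $m$ proportional to $n$, Borgwardt's theorem makes it informative up to $\varphi\approx1/n$. No better shadow bound can extend this beyond $\varphi\approx n^{-1/2}$, by Lemma 7 below. For such $m$, our first result gives $E_{m,n}(D)=o(n)$ whenever $\varphi\to0$ and $n\to\infty$.

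**Theorem 1**

*Put $L=\min\{n,\ln(em/n)\}$ and $\Lambda=m^{1/(n-1)}n^{3/2}L^{1/2}$. For all RSM-distributions, all $m\ge n\ge3$ and all $0<\varphi\le\pi/2$,*

$$E_{m,n}(D)\le\big(E_{m,n}(D^{6/5})\big)^{5/6}\le Const.\cdot\big(1+(\varphi\Lambda)^{2/3}\big).\tag{4}$$

*For the Gaussian distribution, (4) also holds with $\Lambda=n^{3/2}(\ln(em/n))^{1/2}$.*

Note that $\Lambda\le m^{1/(n-1)}n^2$. So, up to constants, the change of basis is bounded by the two-thirds power of Borgwardt's bound on the number of steps.

Let $G$ and $g$ be the distribution function and the density of one coordinate of $a_i$. In the standard Gaussian case, define $h_0$ and $\nu$ by

$$1-G(h_0)=n/m,\qquad\nu=m\,g(h_0).\tag{5}$$

**Theorem 2**

*Let the $a_i$ be standard Gaussian. Along every sequence of triples $(m,n,\varphi)$ with $m\ge3n$, $\bar s\to\infty$ and $\bar s=o(n^{3/2})$,*

$$\frac{D}{\bar s^{\,2/3}}\longrightarrow\Big(\frac{3\pi}4\Big)^{1/3}=1.33\ldots\qquad\text{and}\qquad\frac{\nu}{\sqrt{2\pi}}\cdot\frac{\angle(x(v),x(v'))}{\bar s^{\,2/3}}\longrightarrow\Big(\frac{3\pi}4\Big)^{1/3}\tag{6}$$

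*in probability. The first limit also holds in mean.*

The constant does not depend on $m/n$, and $\bar s$ may diverge arbitrarily slowly. For a fixed ratio $m/n\ge3$, the second limit says that the optimal solution turns by an angle of order $\varphi^{2/3}$ on all scales $n^{-3/2}\ll\varphi\ll1$.

**Corollary 1**

*There are constants $n_0,c,C>0$ such that for the Gaussian distribution, $n\ge n_0$, $m\ge3n$ and $0<\varphi\le\pi/2$,*

$$c\cdot\min\{\bar s,\ \bar s^{\,2/3},\ n\}\le E_{m,n}(D)\le C\cdot\min\{\bar s,\ \bar s^{\,2/3},\ n\}.$$

*In particular, the distribution-free bound (4) has the optimal order for $n\ge n_0$, $3n\le m\le e^n$ and $1\le\varphi\Lambda\le n^{3/2}$.*

**Corollary 2**

*Under the assumptions of Theorem 2, the quotient $D/s^{2/3}$, formed with the actual number of steps, is bounded away from $0$ and $\infty$ in probability.*

Several ideas in the proofs have predecessors. Bach and Huiberts (2025) and Bach, Black, Huiberts and Kafer (2025) bound the progress of one pivot step by the product of a multiplier and a slack. Bach and Huiberts then compare this progress with lengths and angles in the shadow, following Huiberts, Lee and Zhang (2023). We apply such a product to two distant bases and obtain a loss of order $D^3$. Cubic laws of this kind were found nonrigorously by Aldous and Percus (2003) for random matchings and tours. Exponentially distributed objectives were used by Dadush and Hähnle (2016). The coordinates in Section 5 extend the two rotations of Borgwardt (1987, 1999). The optimal value of a single random LP is studied by Bakhshi, Ostrowski and Tikhomirov (2024). We know of no earlier result on the order of $D$.

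Throughout, $c,C,Const.$ are positive constants independent of $m,n,\varphi$ and the distribution. We write $\asymp$ for equality up to such constants, $\omega_n$ for the unit sphere of $\mathbb R^n$, and $N$ for a standard normal variable. We put $[Z]_p=(E|Z|^p)^{1/p}$, also for $p<1$. Probabilities and expectations involving an optimal vertex are restricted to the event that it exists.

## 2 Basics: the loss in objective value

For a vertex $x$ put $h=1/\|x\|$. A further random restriction is satisfied at $x$ with probability $G(h)$. Write $a_i=h\theta+y_i$ for $i=1,\dots,n$, with $\theta\in\omega_n$, $h>0$ and $y_i\perp\theta$, and let $Y$ have the rows $y_i$. The Blaschke–Petkantschin formula (Schneider and Weil (2008), Theorem 7.2.7) states that

$$da_1\cdots da_n=|\det(\mathbf 1,Y)|\;d\theta\,dh\,dY.\tag{7}$$

For Theorem 1 we may assume that the distribution is Gaussian or has a bounded density $f$ with bounded support. Indeed, truncate the lengths $\|a_i\|$ to $[\epsilon,1/\epsilon]$ and multiply them by independent uniform factors from $[1,1+\epsilon]$. Almost surely this does not change $D$ for small $\epsilon$, and $D\le n$.

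The distribution of $D$ depends on the objectives only through $\varphi$. In Sections 2 and 3 we therefore take a uniformly random pair $w,w'$ of unit vectors at angle $\varphi$. We give $v=\|v\|w$ the density proportional to $e^{-\sqrt n\|v\|}$. Then $\|v\|$ is independent of all other data, and $E\|v\|=\sqrt n$.

Let $x,x'$ be the optimal vertices for $w,w'$, and $B,B'$ their bases. With $d_i=a_i/\|a_i\|$, define multipliers at $x$ and slacks at $x'$ by

$$v=\sum_{i\in B}\lambda_id_i,\qquad\xi_i=\frac{1-a_i^Tx'}{\|a_i\|\,\|x'\|}\quad(i\notin B').$$

They are positive, and

$$\frac{v^T(x-x')}{\|x'\|}=\sum_{i\in B\setminus B'}\lambda_i\,\xi_i.\tag{8}$$

This section bounds the left side from above. The next one bounds the right side from below. The first lemma is proved in the Appendix.

**Lemma 1**

*For all $\eta>0$ we have $P(\cos\angle(w,x)\le\eta)\le\sqrt n\,\eta$.*

**Lemma 2**

*Let $\Pi$ be the orthogonal projection on $\operatorname{lin}(w,w')$, and put*

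$$\vartheta=\angle(\Pi x,\Pi x'),\qquad\Psi=\frac{\|\Pi x'\|^2}{\|x'\|\cdot w'^Tx'}.$$

*Then $E\vartheta\le\varphi$ and $[\Psi]_{4/5}\le C$. If $w^Tx\le w'^Tx'$, then $w^T(x-x')\le2\varphi\,\vartheta\,\Psi\,\|x'\|$.*

**Proof.** As the objective rotates in the plane, its maximizer runs monotonically along the boundary of $\Pi X$. The origin is interior to $\Pi X$, so the polar angle of the maximizer is monotone, with total increase at most $2\pi$. Averaging over the rotations of the pair within its plane gives $E\vartheta\le\varphi$.

Let $u'$ be a unit vector in the plane orthogonal to $w'$, and let $\gamma=\cos\angle(w',x')$. Then $\Psi=\gamma+(u'^Tx'/\|x'\|)^2/\gamma$. Given $w'$ and $X$, the line through $u'$ is uniform in $w'^\perp$. So the conditional mean of $\Psi$ is at most $1+1/((n-1)\gamma)$. Jensen's inequality and Lemma 1 give $[\Psi]_{4/5}\le C$.

Finally put $\sigma=w^Tx\le\sigma'=w'^Tx'$ and $b=(\sigma/\sigma')w'-w$. Then $b^T\Pi x\le0$ and $b^T\Pi x'=w^T(x-x')$. Therefore

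$$w^T(x-x')\le\|b\|\,\vartheta\,\|\Pi x'\|.$$

Since $\sigma'-\sigma\le(w'-w)^Tx'\le\varphi\|\Pi x'\|$, we have $\|b\|\le\varphi+1-\sigma/\sigma'\le2\varphi\|\Pi x'\|/\sigma'$. □

## 3 Small multipliers and small slacks

Let $\lambda_{(k)}$ and $\xi_{(k)}$ be the $k$-th smallest multiplier and slack, with $\xi_{(k)}=\infty$ for $k>m-n$.

**Lemma 3**

*For $1\le k\le n$ and $t>0$,*

$$P(\lambda_{(k)}\le t)\le\big(Cn\sqrt L\;t/k\big)^k.\tag{9}$$

**Proof.** We may assume $t\le L^{-1/2}$. Fix $X$, a feasible basis, and a $k$-element subset $I$ of it. Let $\lambda,\tilde\lambda\ge0$ agree outside $I$ and have their $I$-coordinates in $[0,L^{-1/2}]$. By convexity of the norm, the corresponding objectives satisfy

$$e^{-\sqrt n\|v\|}\le e^{-\sqrt n\|\tilde v\|}Z_I(\tilde v),\qquad Z_I(v):=\exp\Big(\sqrt{n/L}\,\sum_{i\in I}|d_i^Tv|/\|v\|\Big).$$

Integrate over $\lambda_I\in[0,t]^I$, over $\tilde\lambda_I\in[0,L^{-1/2}]^I$ and over the common coordinates. Summing over bases and subsets, and averaging over $X$, gives

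$$P(\lambda_{(k)}\le t)\le(t\sqrt L)^k\;E\sum_{I\subset B(v),\,\#I=k}Z_I(v).$$

If $L=n$, then $Z_I\le e^k$ and we are done. Otherwise $L=\ln(em/n)\ge1$. The standard estimate $E\,e^{y|d_i^Tw|}\le2e^{y^2/2n}$ gives $E\,Z_I^L\le(2e^{L/2})^k$ for every fixed $I\subset\{1,\dots,m\}$. By Hölder's inequality and $\binom mk/\binom nk\le(em/n)^k$, the expected sum is at most

$$\binom nk^{1-1/L}\Big(\binom mk(2e^{L/2})^k\Big)^{1/L}\le\binom nk\,(2e^{3/2})^k.\qquad\square$$

Let $U(y)=P(d_i^Tw>y)$ be the measure of a spherical cap, and put $\tau=\sqrt{nL}\;m^{2/(n-1)}$. The next estimate is proved in the Appendix.

**Lemma 4**

*For all real $y$ and $0\le t\le1/\tau$,*

$$U(y-t)-U(y)\le C\tau t\,\big(U(y)+n/m\big).\tag{10}$$

**Lemma 5**

*For $1\le k\le n$ and $t>0$,*

$$P(\xi_{(k)}\le t)\le(Cn\tau\,t/k)^k.\tag{11}$$

**Proof.** We may assume $t\le1/\tau$. Put $h=1/\|x'\|$. Given $w'$, $B'$ and the rows of $B'$, the other rows are independent. Each is conditioned on $a^Tx'\le1$, an event of probability $G(h)\ge1/2$. Apply (10) with $y=h/\|a\|$, and note that $E\,U(h/\|a\|)=1-G(h)$. Each slack is then at most $t$ with conditional probability at most $C\tau t\,(1-G(h)+n/m)$. By a union bound over $k$-element sets, it remains to show that

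$$E\big(n+m(1-G(h))\big)^k\le(Cn)^k.$$

This is trivial for $m\le4n$. Otherwise let $m_1=\lceil m/2\rceil$. The laws of $h$ for $m$ and for $m_1$ restrictions have the densities $\binom mnG^{m-n}$ and $\binom{m_1}nG^{m_1-n}$ with respect to one common measure. The second law has mass at most $1$. Hence

$$E\,e^{m(1-G(h))/3}\le E\,G(h)^{-(m-m_1)}\le\binom mn\Big/\binom{m_1}n\le4^n.$$

For $Z=m(1-G(h))/3$ it follows that $E(1+Z/n)^k\le E\,e^{kZ/n}\le4^k$. □

**Proof of Theorem 1.** We may assume $n\ge27$. Put

$$\lambda^*=\max_{9\le k\le n}\frac k{\lambda_{(k)}},\qquad\xi^*=\max_{9\le k\le n}\frac k{\xi_{(k)}}.$$

Summing (9) and (11) over $k\ge9$ gives $[\lambda^*]_8\le Cn\sqrt L$ and $[\xi^*]_8\le Cn\tau$.

Suppose that $D\ge27$ and $w^Tx\le w'^Tx'$. Let $k=\lfloor D/3\rfloor\ge D/4$. At least $k$ of the $D$ indices in (8) satisfy both $\lambda_i\ge\lambda_{(k)}$ and $\xi_i\ge\xi_{(k)}$. So the sum in (8) is at least $k^3/(\lambda^*\xi^*)$, and Lemma 2 yields

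$$D^3\le128\,\varphi\cdot\lambda^*\cdot\xi^*\cdot(\vartheta\|v\|)\cdot\Psi.$$

Apply Hölder's inequality with $\frac18+\frac18+1+\frac54=\frac52$. The quantity $[\,\cdot\,]_{2/5}$ of the right side is at most

$$C\varphi\cdot n\sqrt L\cdot n\tau\cdot\varphi\sqrt n=C(\varphi\Lambda)^2.$$

The pair $w,w'$ is exchangeable and $D$ is symmetric, so the case $w^Tx\ge w'^Tx'$ contributes the same amount. This proves (4).

In the Gaussian case, replace $\|a_i\|$ by $\sqrt n$ in the definitions of $d_i$ and $\xi_i$, and take $L=\ln(em/n)$. Identity (8) and the Hölder argument of Lemma 3 remain valid. For all $y$ we have $g(y)\le C\sqrt L\,(1-G(y)+n/m)$. This follows from Mills' ratio for $y\le\sqrt{2L}$, and from $g(y)\le e^{-L}$ otherwise. By Gronwall's inequality,

$$G(h)-G(h-t\sqrt n)\le C\tau t\,(1-G(h)+n/m)\qquad\text{for }t\le1/\tau,\quad\tau=\sqrt{nL}.$$

So Lemma 5 holds with this $\tau$, which gives the second claim. □

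## 4 One optimal vertex under Gaussian distribution

From now on the $a_i$ are standard Gaussian, $m\ge3n$ and $n\to\infty$. Standard estimates of Mills' ratio give

$$h_0>0.43,\qquad h_0^2\asymp\ln(em/n),\qquad\nu\asymp nh_0,\qquad R_0^2:=h_0(\nu-nh_0)\asymp n.$$

Thus $R_0\nu\asymp\Lambda$, where $\Lambda$ now has its Gaussian value.

The symbols $\chi_j$ denote independent chi-distributed variables. With $\kappa_j=\int_0^\infty r^{j-1}e^{-r^2/2}dr$ we have

$$|\omega_j|=(2\pi)^{j/2}/\kappa_j,\qquad\kappa_j\kappa_{j+1}=\sqrt{\pi/2}\;(j-1)!.\tag{12}$$

A standard Gaussian $j\times j$ matrix satisfies $E|\det|^b=\prod_{i\le j}\kappa_{i+b}/\kappa_i$. Let $Y$ be standard Gaussian of size $j\times(j-1)$, and let $\lambda\in\mathbb R^j$ have coordinate sum $\sigma$. The substitution $Y\to(\mathrm{Id}+\lambda\lambda^T)^{-1/2}Y$ gives

$$E\Big[|\det(\mathbf 1,Y)|^b\,e^{-\|Y^T\lambda\|^2/2}\Big]=\frac{(j+\sigma^2)^{b/2}}{(1+\|\lambda\|^2)^{(j-1+b)/2}}\prod_{i<j}\frac{\kappa_{i+b}}{\kappa_i}.\tag{13}$$

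We also use the Cauchy–Schlömilch identity, valid for $b>0$ and $F\ge0$:

$$\int_0^\infty F(|R-\tfrac bR|)\,dR=\int_0^\infty\tfrac b{R^2}\,F(|R-\tfrac bR|)\,dR=\int_0^\infty F(y)\,dy.\tag{14}$$

Now let $v$ be standard Gaussian. We redefine the multipliers by $v=\sum_{i\in B}\lambda_ia_i$, and put

$$\sigma=\sum_i\lambda_i=v^Tx,\qquad R=\frac{\chi_{n+1}}{\sqrt{1+\|\lambda\|^2}},\qquad\ell=R\lambda.$$

**Lemma 6**

*On the positive orthant, $(h,R,\ell)$ has the density*

$$\sqrt{\tfrac2\pi}\,\binom mnG(h)^{m-n}\prod_{i=1}^ng(h+\ell_i)\cdot h\,(n+\sigma^2)\,e^{-(R-h\sigma)^2/2}.\tag{15}$$

*With probability tending to $1$, the optimum exists and at least $3n/4$ multipliers exceed $c/(h_0\sqrt n)$. There is a deterministic $\lambda_0\asymp1/h_0$ such that, in probability,*

$$h_0(h-h_0)\to0,\qquad R/R_0\to1,\qquad h\sigma/R_0\to1,\qquad\|\lambda\|/\lambda_0\to1.$$

**Proof.** In the coordinates of (7) we have $v=(h\sigma,Y^T\lambda)$ and $dv=h|\det(\mathbf 1,Y)|\,d\lambda$. By (12) and (13), the pair $(h,\lambda)$ has the density

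$$\binom mnG(h)^{m-n}g(h)^n\,\frac{(n-1)!}{\kappa_n}\cdot\frac{h\,(n+\sigma^2)\,e^{-h^2\sigma^2/2}}{(1+\|\lambda\|^2)^{(n+1)/2}}.$$

Multiplying by the conditional density of $R$ and substituting $\ell=R\lambda$ gives (15).

By (14) with $b=h\sum\ell_i$, the variable $|R-h\sigma|$ is half-normal given $(h,\ell)$, and $(h,\ell)$ has the density

$$\binom mnG(h)^{m-n}\prod_ig(h+\ell_i)\cdot\sum_i(h+\ell_i).$$

So $1-G(h)$ has the Beta$(n,m-n+1)$ density restricted to $(0,\frac12)$; compare Campi and Garatti (2008). Its mass tends to $1$, and $m(1-G(h))/n\to1$. Hence $h_0(h-h_0)\to0$.

Given $h$ and a uniformly chosen exceptional index, the $h+\ell_i$ are independent normal variables conditioned to exceed $h$, except that the exceptional one is size-biased. The ordinary variables $h_0\ell_i$ have a density proportional to $\exp(-hy/h_0-y^2/2h_0^2)$ on $y>0$. For $h/h_0$ near $1$, these densities are uniformly bounded, have uniformly exponential tails and depend continuously on $h/h_0$. The exceptional $h_0\ell_i$ is bounded in probability.

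The law of large numbers now gives $h\sum\ell_i\sim R_0^2$. It also shows that $\|\ell\|^2$ is asymptotic to a deterministic value of order $n/h_0^2$, and that at least $3n/4$ of the $\ell_i$ exceed $c/h_0$. Since $R\cdot h\sigma=h\sum\ell_i$ and $R-h\sigma$ is bounded in probability, all claims follow. □

The next lemma links these figures with the number of pivot steps. Its proof is in the Appendix.

**Lemma 7**

*$E_{m,n}(S)\sim2R_0\nu$, and consequently $\bar s\sim\varphi R_0\nu/\pi$.*

Two vertices $x,x'$ at an acute angle can be written as

$$x=\frac{\theta_1}h,\qquad x'=\frac{\theta_1+\rho\theta_2}{\tilde h},\qquad\tilde h=h+\rho T,\tag{16}$$

with orthonormal $\theta_1,\theta_2$, with $\rho=\tan\angle(x,x')$ and $T\in\mathbb R$. Since $g\ge g(h)$ on $[-h,h]$, a new row $a$ satisfies

$$P_1:=P(a^Tx\le1<a^Tx')=E\big[G(h)-G(h-\rho(N-T)^+)\big]\ge g(h)\,E\min\{\rho(N-T)^+,2h\}.\tag{17}$$

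**Lemma 8**

*Let $x,x'$ be optimal for fixed objectives at angle $\psi\le\pi/2$. Let $\mathcal H$ be the event that $1/\|x\|$ and $1/\|x'\|$ lie within $1/(10h_0)$ of $h_0$. Then*

$$E\big[\min\{\angle(x,x'),1/h_0\};\ \mathcal H\big]\le C\,\big(1+(\psi\Lambda)^{2/3}\big)/\nu.$$

**Proof.** We use the argument of Efron (1965). An $(m+1)$-st restriction that cuts off exactly one of $x,x'$ belongs to exactly one of the two new optimal bases. By exchangeability, this happens with probability at most $2E_{m+1,n}(D)/(m+1)$.

On $\mathcal H$, name the vertices so that $\|x'\|\ge\|x\|$. Then $\tilde h\le h\sqrt{1+\rho^2}$ in (16), so $T\le h\rho/2$. If $\rho\le1/h_0$, then $T\le1$, and (17) gives $P_1\ge c\,g(h_0)\rho$. For fixed norms, $P_1$ increases with the angle, because a bivariate normal distribution function increases with the correlation (Slepian (1962)). Hence $P_1\ge c\,g(h_0)\min\{\angle(x,x'),1/h_0\}$ for all angles. Now apply Theorem 1. □

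## 5 An integral formula for two optimal vertices

Consider a sequence as in Theorem 2. By Lemma 7,

$$K:=\Big(\frac3{4\pi}\Big)^{1/3}(\varphi R_0\nu)^{2/3}\sim\Big(\frac{3\pi}4\Big)^{1/3}\bar s^{\,2/3},\qquad K\to\infty,\quad K=o(n),\quad\varphi h_0\to0.\tag{18}$$

In Sections 5 and 6 the objectives are $v$ and $v'=v+\varphi u$, with independent standard Gaussian $u,v$. Their angle is $(1+o(1))\varphi$ in probability.

Primes refer to $v'$. Extend $\lambda,\lambda'$ by zeros to $B\cup B'$. Put $\mu=\lambda'-\lambda$, and let $\mu^\perp$ be its component orthogonal to $\lambda$. With independent $\chi_{n+2}$ and $N$, define

$$r=\frac{\chi_{n+2}}{\sqrt{1+\|\mu^\perp\|^2/\varphi^2}},\quad z=\frac r\varphi\mu^\perp+N\frac\lambda{\|\lambda\|},\quad\alpha=\frac{\lambda^T\lambda'}{\|\lambda\|^2}-\frac{\varphi N}{r\|\lambda\|},\quad\delta=\frac{R\varphi}{\alpha r}.\tag{19}$$

Then

$$\lambda'=\alpha\lambda+\frac\varphi r\,z=\frac\alpha R\,(\ell+\delta z).\tag{20}$$

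So $\delta$ measures the displacement of the multipliers, as $\rho$ measures that of the vertex.

**Lemma 9**

*There is a sequence $\epsilon\to0$, with $\epsilon\ge\max\{1/K,\sqrt{K/n}\}$, such that for every fixed $M$ the following event $\mathcal G$ has probability at least $1-C/M-o(1)$:*

- *(a) $|h-h_0|\le\epsilon/h_0$, $\ |R/R_0-1|\le\epsilon$, $\ \|\lambda\|\le C/h_0$, $\ \theta_1^Tv'\ge c\sqrt n$;*
- *(b) $D\le MK$, $\ \angle(x,x')\le MK/\nu$;*
- *(c) $|\sigma'-\sigma|\le\epsilon\varphi\sqrt n$;*
- *(d) $c\le\alpha\le1+\epsilon$, $\ \delta\le C/h_0$.*

**Proof.** Part (a) follows from Lemma 6 and $\theta_1^Tv'=h\sigma+\varphi\theta_1^Tu$. For (b), condition on $u,v$ and apply Markov's inequality to Theorem 1 and Lemma 8, noting that $K/\nu=o(1/h_0)$.

Optimality gives $\varphi u^Tx\le\sigma'-\sigma\le\varphi u^Tx'$. Here $u$ is independent of $x$, and $u-\varphi v'/(1+\varphi^2)$ is independent of $x'$. So $|\sigma'-\sigma|/\varphi$ is $O(1+\varphi\sqrt n)=o(\sqrt n)$ in probability. This is (c).

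By Lemma 6 and $D=o(n)$, at least $n/4$ indices have both multipliers above $c/(h_0\sqrt n)$. Also $\|\lambda'\|\sim\|\lambda\|$. Hence $c\le\lambda^T\lambda'/\|\lambda\|^2\le1+o(1)$. Finally,

$$\varphi/r\le(\varphi+\|\lambda'\|)/\chi_{n+2}\le C/(h_0\sqrt n).$$

These bounds hold with probability tending to $1$, and they give (d). □

Fix $M$. Until the end of Section 6, constants and $o(\cdot)$-terms may depend on $M$. They are uniform in $k\le MK$.

Suppose that $D=k\ge1$. Put $B_0=B\cap B'$, $I=B\setminus B'$ and $J=B'\setminus B$. There are $N_k=\binom mn\binom nk\binom{m-n}k$ choices for these sets. In an orthonormal frame beginning with $\theta_1,\theta_2$ from (16), the rows are

$$a_i=\begin{cases}(h,\ T,\ y_i)&i\in B_0,\\(h,\ T-p_i,\ y_i)&i\in I,\\(h-\rho p_i,\ T+p_i,\ y_i)&i\in J,\end{cases}\qquad y_i\in\mathbb R^{n-2}.\tag{21}$$

Both vertices satisfy these restrictions exactly when all $p_i\ge0$. Extend $p_I$ and $p_J$ by zeros on $B_0$, and put

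$$\Delta=|\det(\mathbf 1,p_I,Y_B)|,\qquad\Delta'=|\det(\mathbf 1,p_J,Y_{B'})|.$$

The two basis matrices have absolute determinants $h\Delta$ and $\tilde h\Delta'$.

Apply the coarea formula to the $2n$ equations defining $x$ and $x'$. It expresses $\prod da_i$ as $h\Delta\,\tilde h\Delta'\,dx\,dx'$ times the Lebesgue measures on the flats (21), divided by $\|x\wedge x'\|$, $\|x\|$ and $\|x'\|$ respectively. These quotients are $(h\tilde h/\rho)\,dy_i$, $h\,dp_i\,dy_i$ and $\tilde h\,dp_i\,dy_i$. Moreover,

$$dx=h^{-n-1}dh\,d\theta_1,\qquad dx'=\tilde h^{-n-1}\rho^{n-1}d\rho\,dT\,d\theta_2.$$

Therefore

$$\prod_{i\in B\cup B'}da_i=\rho^{k-1}\Delta\Delta'\;d\theta_1\,d\theta_2\,dh\,dT\,d\rho\,dp\,dY.\tag{22}$$

Next, $dv\,dv'=h\tilde h\,\Delta\Delta'\,d\lambda\,d\lambda'$. With upper indices for coordinates,

$$v^1=h\sigma,\qquad\varphi u^2=Q+T(\sigma'-\sigma),\qquad\text{where }Q:=\sum_{i\in I\cup J}p_i|\mu_i|.$$

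So on $\{D=k\}$ the variables $(h,T,\rho,p,\lambda,\lambda')$ have the density

$$\frac{N_k\,\rho^{k-1}h\tilde h}{\sqrt{2\pi}\,\kappa_{n-1}\kappa_n\varphi^n}\,(G(h)-P_1)^{m-n-k}\prod_{i\in B\cup B'}g(a_i^1)g(a_i^2)\;\prod_{j=1,2}e^{-[(v^j)^2+(u^j)^2]/2}\cdot\mathcal J,\tag{23}$$

where, for a standard Gaussian $(n+k)\times(n-2)$ matrix $Y$,

$$\mathcal J=E\Big[\Delta^2\Delta'^2\,e^{-\|Y^T\lambda\|^2/2-\|Y^T\mu\|^2/2\varphi^2}\Big].$$

Since $K$ may grow arbitrarily slowly, we must estimate $\mathcal J$ without losing any power of $n$.

**Lemma 10**

*Put $\Xi=1+\sum_{i\in I\cup J}\mu_i^2/\varphi^2$. On $\mathcal G$,*

$$\mathcal J\le\frac{C\,n^2\,\|p\|^4\,\Xi^2\;\kappa_{n-1}\kappa_n\kappa_{n+1}\kappa_{n+2}}{(1+\|\lambda\|^2)^{(n+1)/2}\,(1+\|\mu^\perp\|^2/\varphi^2)^{(n+2)/2}}.\tag{24}$$

**Proof.** Let $\Gamma=(\mathrm{Id}+\lambda\lambda^T+\mu\mu^T/\varphi^2)^{-1}$. Then $\mathcal J=(\det\Gamma)^{(n-2)/2}\,\tilde E[\Delta^2\Delta'^2]$, where under $\tilde E$ the columns of $Y$ are independent centred Gaussian vectors with covariance $\Gamma$. Direct calculation gives

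$$1/\det\Gamma\ge(1+\|\lambda\|^2)(1+\|\mu^\perp\|^2/\varphi^2).$$

Let $\Gamma_1$ be the compression of $\Gamma$ to $\{\mathbf 1,p_I\}^\perp\subset\mathbb R^B$, and $\Gamma_2$ its compression to $\{\mathbf 1,p_J\}^\perp\subset\mathbb R^{B'}$. The Cauchy–Schwarz inequality and the fourth moment of a Gaussian determinant give

$$\tilde E[\Delta^2\Delta'^2]\le Cn^2\|p\|^4\,\kappa_{n-1}\kappa_n\kappa_{n+1}\kappa_{n+2}\,\det\Gamma_1\det\Gamma_2.$$

Let $b$ vanish on $I\cup J$, and on $B_0$ let it equal $\mu$ minus the mean of $\mu$ over $B_0$. It lies in both subspaces and is orthogonal to $\mu-b$. The coordinates of $\mu$ sum to $\sigma'-\sigma$, so (c) gives $\|\mu-b\|^2\le C\varphi^2\Xi$. Since $\mu^T\Gamma\mu\le\varphi^2$ and $\Gamma\preceq\mathrm{Id}$, we get $b^T\Gamma b\le C\varphi^2\Xi$.

All eigenvalues of $\Gamma_j$ are at most $1$. Hence $\det\Gamma_j\le1$ and $\|b\|^2\det\Gamma_j\le b^T\Gamma b$. Together,

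$$\det\Gamma_j\le C\,\Xi\,/\,(1+\|\mu\|^2/\varphi^2).$$

As $\|\lambda\|\le C$, this proves (24). □

## 6 Evaluation of the integral

Put

$$\beta_1=\frac{\nu\rho}{\sqrt{2\pi}},\qquad\beta_2=\frac{\nu\delta}{\sqrt{2\pi}},\qquad q=\sum_{i\in I\cup J}p_i|z_i|,$$

with $\beta_1=q=Q=0$ when $D=0$.

**Proposition 1**

*In probability,*

$$\frac{\beta_1-D}K\to0,\qquad\frac{\beta_2-D}K\to0,\qquad\frac{q-\frac23D}K\to0,\qquad\frac{r-Q/\varphi}{\sqrt K}\to0.\tag{25}$$

**Proof.** We work on $\mathcal G\cap\{D=k\}$, first with $k\ge1$.

*Step 1: new variables.* Insert (24) into (23) and multiply by the conditional densities of $R$, $r$ and $N$. The denominator of (24) and all the $\kappa_j$ cancel.

Substitute successively $N\to\alpha$, $\lambda'\to z_{B'}$, $r\to\delta$ and $\lambda\to(\ell_{B_0},|z_I|)$. In the last step we use $\ell_i=\delta|z_i|$ for $i\in I$, which follows from (20). The four Jacobians are

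$$r\|\lambda\|/\varphi,\qquad(\varphi/r)^n,\qquad r/\delta,\qquad R^{-n}\delta^k.$$

We use the identities

$$\|z\|^2=r^2\|\mu^\perp\|^2/\varphi^2+N^2,\qquad g(h)^ne^{-(h^2\sigma^2+R^2+\|\ell\|^2)/2}=e^{-(R-h\sigma)^2/2}\prod_{i\in B}g(h+\ell_i).$$

We also use $g(h+\ell_i)\le g(h)$ on $I$, $g(h-\rho p_i)\le g(h)e^{h\rho p_i}$ on $J$, and $e^{-(v^2)^2/2}\le1$. The new density is then at most

$$\begin{aligned}&CN_k\,\frac{n^2h\tilde h\|\lambda\|}{\varphi}\,\frac{(\rho\delta)^{k-1}g(h)^{2k}}{(2\pi)^k}\,(G(h)-P_1)^{m-n-k}\prod_{i\in B_0}g(h+\ell_i)g(z_i)\\&\qquad\cdot\,e^{-(R-h\sigma)^2/2}\;e^{-(u^1)^2/2}\cdot\|p\|^4r^3\Xi^2\,e^{-\mathcal E},\end{aligned}\tag{26}$$

where

$$2\mathcal E=\sum_{B\cup B'}(a_i^2)^2-2h\rho\sum_Jp_i+\sum_{I\cup J}z_i^2+r^2+\frac{(Q+T(\sigma'-\sigma))^2}{\varphi^2}.$$

*Step 2: completing a square.* We have $(T\pm p_i)^2\ge(1-\epsilon)p_i^2-T^2/\epsilon$ and $k/\epsilon=o(n)$. By (b), $h\rho\le\epsilon$ for large $n$. By (c), the last term of $2\mathcal E$ is at least $(1-\epsilon)Q^2/\varphi^2-\epsilon nT^2$. By (20) and (d),

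$$\frac{rQ}\varphi=\frac1\alpha\sum_Ip_i|z_i|+\sum_Jp_iz_i\ge\frac q{1+\epsilon}.\tag{27}$$

Write $r^2+Q^2/\varphi^2=2rQ/\varphi+(r-Q/\varphi)^2$, and put $\Sigma=\sum_{I\cup J}(p_i+|z_i|)^2$. We obtain

$$\mathcal E\ge\frac n3T^2-\epsilon k+\frac\epsilon2r^2+\frac{1-3\epsilon}2\,\Sigma+\frac14\Big(r-\frac Q\varphi\Big)^2.$$

Furthermore, $\Xi\le1+C\Sigma/r^2$ and $1/r\le C\beta_2$. Hence

$$\|p\|^4r^3\Xi^2\le C\beta_2(r^2+\Sigma)^4\le C\beta_2\,\epsilon^{-4}e^{\epsilon(r^2+\Sigma)/2}.$$

So the last factor of (26) satisfies

$$\|p\|^4r^3\Xi^2e^{-\mathcal E}\le e^{o(K)}\,\beta_2\;e^{-nT^2/3}\;e^{-(1-4\epsilon)\Sigma/2}\;e^{-(r-Q/\varphi)^2/4}.\tag{28}$$

For the moment we bound the final exponential by $1$.

*Step 3: integration.* With all other new variables fixed, $\varphi u^1=\theta_1^Tv'-h\sigma$ is an affine function of $\alpha$, by (20). On $\mathcal G$ its slope is at least $c\sqrt n$. So the integration over $\alpha$ gives a factor $C\varphi/\sqrt n$. The integration over $R$ then gives a constant, by (14).

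Each pair $(\ell_i,z_i)$ with $i\in B_0$ ranges over $\ell_i>0$, $\ell_i+\delta z_i>0$. Its integral is $1-G(h)-P_2$, where

$$P_2=E[G(h+\delta N^+)-G(h)]\ge g(h)\,\delta\;E\big[N^+e^{-h\delta N-\delta^2N^2/2}\big].$$

By (a), both $(m-n)g(h)/G(h)$ and $ng(h)/(1-G(h))$ equal $(1+o(1))\nu$. With (17), (b) and (d), this gives

$$(m-n-k)\frac{P_1}{G(h)}\ge\beta_1-CK|T|-o(K),\qquad(n-k)\frac{P_2}{1-G(h)}\ge\zeta\beta_2.$$

Here $\zeta=1-o(1)$ for $\beta_2\le\sqrt{nK}$, since then $h_0\delta\to0$. For larger $\beta_2$ we take $\zeta=c$.

Since $\tilde h\le h(1+|T|)$, the integration over $T$ contributes

$$\int(1+|T|)\,e^{-nT^2/3+CK|T|}\,dT\le e^{o(K)}/\sqrt n.$$

With $\|\lambda\|\le C/h$, the prefactor $n^2h\tilde h\|\lambda\|/\varphi$ has now become at most $e^{o(K)}nh$. Use $N_k\le\binom mn n^k(m-n)^k/k!^2$ and $h(1-G(h))\le g(h)$. The remaining integral over $h$ is

$$\int nh\binom mnG^{m-n}(1-G)^n\,dh\le\int n\binom mnG^{m-n}(1-G)^{n-1}g\,dh\le1.$$

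Altogether, on $\mathcal G\cap\{D=k\}$ the variables $\beta_1$, $\beta_2$ and $(p_i,|z_i|)_{i\in I\cup J}$ have a density at most

$$e^{o(K)}\cdot\frac{\beta_1^{k-1}e^{-\beta_1}}{(k-1)!}\cdot\frac{\beta_2^k\,e^{-\zeta\beta_2}}{k!}\cdot\prod_{i\in I\cup J}e^{-(1-4\epsilon)(p_i+|z_i|)^2/2}.\tag{29}$$

*Step 4: the case $k=0$.* Here we use (7) instead of (22). The variables $\theta_2,T,\rho,p$ are absent, $Y$ has $n-1$ columns, and $\Delta^2\Delta'^2$ is replaced by $|\det(\mathbf 1,Y)|^3$. The proof of Lemma 10, with the compression to $\mathbf 1^\perp$ and a third moment, gives (24) with the numerator $Cn^{3/2}\kappa_n\kappa_{n+1}\kappa_{n+2}$. In place of (26) we get

$$C\binom mn\frac{n^{3/2}h^2\|\lambda\|}{\varphi\,\delta}\,G(h)^{m-n}\prod_{i\in B}g(h+\ell_i)g(z_i)\cdot e^{-(R-h\sigma)^2/2}e^{-(u^1)^2/2}\,r^3e^{-r^2/2}.$$

Since $r^3e^{-r^2/2}\le C\beta_2e^{-r^2/4}$, Step 3 bounds the density of $\beta_2$ by $Ce^{-\zeta\beta_2}$. The spare factor $e^{-(r-Q/\varphi)^2/4}$ is again available.

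*Step 5: concentration.* The region $\beta_2>\sqrt{nK}$ has mass at most $e^{CK-c\sqrt{nK}}$, which is negligible. Elsewhere, rescaling the variables by factors $1+o(1)$ bounds (29) by $e^{o(K)}$ times a product of probability densities.

Under this product, $\beta_1$ and $\beta_2$ are Gamma-distributed with parameters $k$ and $k+1$. The $2k$ pairs are independent with density $e^{-(p+z)^2/2}$ on the positive quadrant. Indeed,

$$\iint e^{-(p+z)^2/2}dp\,dz=\int_0^\infty ye^{-y^2/2}dy=1,\qquad\iint pz\,e^{-(p+z)^2/2}dp\,dz=\int_0^\infty\frac{y^3}6e^{-y^2/2}dy=\frac13.$$

The product $pz$ has an exponential moment. Fix $\eta>0$. By Chernoff's bound, a deviation of $\beta_1$, $\beta_2$ or $q$ by $\eta K$ from $k$, $k$ or $2k/3$, respectively, has probability at most $e^{-c(\eta,M)K}$ under the product. On the event $|r-Q/\varphi|\ge\eta\sqrt K$, the spare factor in (28) is at most $e^{-\eta^2K/4}$.

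These gains outweigh both $e^{o(K)}$ and the summation over $k\le MK$. So each deviation has vanishing probability on $\mathcal G$. Since $M$ was arbitrary, Lemma 9 gives (25). □

## 7 Final result, consequences and open questions

**Proof of Theorem 2.** All asymptotic relations below hold in probability. By Lemma 9 and (25), $\beta_2=O(K)$, so $\delta=o(1/h_0)$. By (19), $\|\mu^\perp\|=O(\delta)=o(\|\lambda\|)$. Since $\|\lambda'\|\sim\|\lambda\|$ and $\lambda^T\lambda'\ge0$, this forces $\alpha\to1$.

Now the identity in (27) and (25) give

$$r^2=\tfrac23D+o(K),\qquad\beta_2=D+o(K).$$

On the other hand, (18) and (19) give

$$r^2\beta_2^2=\frac{(\varphi R\nu)^2}{2\pi\alpha^2}\sim\tfrac23K^3.$$

Hence $D\sim K$, and $\beta_1\sim K$ as well. This is (6) for the objectives $v$ and $v+\varphi u$.

To pass to an exact angle, let $v''$ lie in $\operatorname{lin}(u,v)$ on the side of $v'$, at angle $\varphi$ from $v$. Then $\angle(v',v'')=o(\varphi)$. Apply Theorem 1 and Lemma 8 conditionally on $u,v$. They show that the bases for $v'$ and $v''$ differ in $o(K)$ indices, and that their vertices enclose an angle $o(K/\nu)$. The triangle inequality gives (6) for $v,v''$. By rotation symmetry, (6) holds for every fixed pair at angle $\varphi$.

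Finally, (4) makes $D/K$ uniformly integrable, which gives convergence in mean. □

**Proof of Corollary 1.** By Lemma 7, $\bar s\asymp\varphi\Lambda$ for $n\ge n_0$. So the upper bound follows from Theorem 1 and $D\le\min\{s,n\}$.

There are $s_0\ge1$ and $\epsilon_0>0$ such that $P(D\ge\bar s^{\,2/3})\ge3/4$ whenever $s_0\le\bar s\le\epsilon_0n^{3/2}$. Otherwise some sequence would contradict Theorem 2. This settles the middle range.

If $\bar s<s_0$, join $j=\lceil s_0/\bar s\rceil$ consecutive arcs of length $\varphi$. The combined arc lies in the middle range. The triangle inequality gives $j\,E_{m,n}(D)\ge3/4$, so $E_{m,n}(D)\ge c\bar s$.

If $\bar s>\epsilon_0n^{3/2}$, choose two objectives at the smaller angle for which the expected number of steps is $\epsilon_0n^{3/2}$. Choose a third objective at angle $\varphi$ from both. Its optimum exists with probability tending to $1$, so the triangle inequality gives $2E_{m,n}(D)\ge\frac12\epsilon_0^{2/3}n$.

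For $m\le e^n$ the two values of $\Lambda$ in Theorem 1 have the same order, which proves the last claim. □

**Proof of Corollary 2.** Markov's inequality bounds $s/\bar s$ from above in probability. Let $s_1\to\infty$ with $s_1\le\bar s$. The arc contains $\lfloor\bar s/s_1\rfloor$ disjoint subarcs, each with $s_1$ expected steps. By Theorem 2, the expected fraction of subarcs with fewer than $s_1^{2/3}$ steps tends to $0$. So $s\ge\frac14\bar s\,s_1^{-1/3}$ with probability tending to $1$. Since $s_1$ may diverge arbitrarily slowly, $s/\bar s$ is bounded away from $0$ in probability. Now apply (6). □

Three questions remain open.

- We have proved the constant $(3\pi/4)^{1/3}$ only for Gaussian rows. We expect it for the uniform distribution on $\omega_n$ as well.
- We have not shown that the distribution-free bound (4) is sharp for $m$ far beyond $e^n$. Nor do we know whether $E_{m,n}(D)\le Const.\cdot\bar s^{\,2/3}$ holds for every RSM-distribution with its own $\bar s$.
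- In the setting of Theorem 2, the two optimal vertices share a face of dimension about $1.33\,\bar s^{\,2/3}$. Our results do not provide a Simplex-Path of that length between them.

## APPENDIX

### Proof of Lemma 1

The argument is a volume-weighted version of the monotonicity of simplicial depth (Liu (1990)). Fix $\theta\in\omega_{n-1}$, and put

$$H_h(t)=\int|\det(\mathbf 1,Y)|\cdot\mathbb 1\{t\theta\in\operatorname{conv}(y_1,\dots,y_n)\}\prod_if(h,y_i)\,dY.$$

By (7), $\gamma=\cos\angle(w,x)$ has on $(0,1)$ a density proportional to

$$-U'(\gamma)\int_0^\infty G(h)^{m-n}\,H_h\Big(\frac{h\sqrt{1-\gamma^2}}\gamma\Big)\,dh.$$

We claim that $H_h$ is nonincreasing on $(0,\infty)$. Let $\psi_i$ be the determinant as an affine function of $y_i$, with its sign chosen so that $\psi_i(0)>0$. It vanishes on the side opposite $y_i$. When the ray $\mathbb R^+\theta$ crosses that side, it leaves the simplex if $\psi_i(y_i)>0$ and enters it otherwise. Hence, for $t_1<t_2$,

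$$H_h(t_1)-H_h(t_2)=\sum_i\int\mathbb 1\{[t_1,t_2]\theta\text{ meets the side opposite }y_i\}\;\psi_i(y_i)\prod_jf(h,y_j)\,dY.$$

The indicator does not involve $y_i$, and $f(h,\cdot)$ is even. So $\psi_i(y_i)$ may be replaced by $\psi_i(0)>0$, which proves the claim.

The law of $\gamma$ thus has mass at most $1$ and a nondecreasing density relative to the law of $|d_1^Tw|$. Therefore

$$P(\gamma\le\eta)\le P(|d_1^Tw|\le\eta)\le2\eta\,\frac{|\omega_{n-1}|}{|\omega_n|}\le\sqrt n\,\eta.\qquad\square$$

### Proof of Lemma 4

By Gronwall's inequality it suffices to show that $-U'\le C\tau(U+n/m)$. On $(-1,1)$ we have

$$-U'(y)=\frac{|\omega_{n-1}|}{|\omega_n|}(1-y^2)^{(n-3)/2}\le\sqrt n.$$

This settles $y\le0$, where $U\ge1/2$.

For $0\le y<1$ put $\eta=(1-y^2)/(4\sqrt n+4ny)$. Then $1-(y+\eta)^2\ge(1-y^2)(1-1/n)$. So $-U'$ decreases by at most a factor $2$ on $[y,y+\eta]$, and

$$-U'(y)\le\frac{8(\sqrt n+ny)}{1-y^2}\;U(y).$$

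Define $y_*\in(0,1)$ by $(1-y_*^2)^{(n-1)/2}=n/(em)$. Then $y_*^2\le3L/n$ and $(1-y_*^2)^{-1}\le m^{2/(n-1)}$. Hence $-U'\le C\tau U$ on $[0,y_*]$.

For $y>y_*$ we use the cap estimate $U(y_*)\le(1-y_*^2)^{(n-1)/2}$ from Borgwardt (1999), formula (155). It gives $-U'(y)\le-U'(y_*)\le C\tau n/m$. □

### Proof of Lemma 7

Formula (33) of Borgwardt (1999) states that

$$E_{m,n}(S)=n\binom mn\,E\big[G(h)^{m-n}\,W(a_1,\dots,a_{n-1})\big].$$

Here $h$ is the distance from the origin to the hyperplane through $a_1,\dots,a_n$, and $W$ is the normalized solid angle of $\operatorname{cone}(a_1,\dots,a_{n-1})$ in its linear hull.

Apply (7) twice, so that $a_i=(h,T,y_i)$ for $i<n$, with $T>0$. The Jacobian is $|a_n^2-T|\,\Delta^2$, where $\Delta=|\det(\mathbf 1,Y)|$ is formed from $y_1,\dots,y_{n-1}$. Writing the solid angle as a Gaussian measure gives

$$W=\frac{\sqrt{h^2+T^2}\;\Delta}{(2\pi)^{(n-1)/2}}\int_{\mathbb R_+^{n-1}}e^{-(h^2+T^2)\sigma^2/2-\|Y^T\lambda\|^2/2}\,d\lambda.$$

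Use (13) with $j=n-1$ and $b=3$, noting that $\kappa_1\kappa_2\kappa_3=\pi/2$. Then write

$$\kappa_{n+1}(1+\|\lambda\|^2)^{-(n+1)/2}=\int_0^\infty R^ne^{-R^2(1+\|\lambda\|^2)/2}\,dR$$

and substitute $\ell=R\lambda$. Comparison with the density (15) for the dimensions $(m-1,n-1)$ yields

$$E_{m,n}(S)=2m\;E_{m-1,n-1}\big[R\,g(h)\,\Theta/h\big],\tag{30}$$

where, with $n_*=n-1+\sigma^2$,

$$\Theta=\sqrt{n_*}\int_0^\infty e^{-n_*T^2/2}\sqrt{h^2+T^2}\;E|N-T|\,dT=h+O\Big(\frac{1+h}{\sqrt n}\Big).$$

First consider $h\ge1/5$. There $\Theta/h\to1$ uniformly. By Lemma 6, $Rg(h)/(R_0g(h_0))\to1$ in probability; passing to $(m-1,n-1)$ changes $R_0$ and $g(h_0)$ only by factors $1+o(1)$. Since $g/(1-G)$ is increasing, this quotient is at most

$$C\,\frac{\chi_n}{\sqrt n}\,\max\{1,\ m(1-G(h))/n\},$$

which is bounded in mean square. So this range contributes $(2+o(1))R_0\nu$ to (30).

For $h<1/5$ we have $\Theta\le C$. Put $\ell_+=\sum\ell_i$ and $b=h\ell_+$. Use (14), the inequality $R\le\sqrt b+|R-b/R|$ and the Cauchy–Schwarz inequality. They give

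$$\int_0^\infty R\,n_*\,e^{-(R-b/R)^2/2}\,dR\le C\big(n+n\sqrt b+\ell_+^{3/2}h^{-1/2}\big).$$

So this range contributes at most

$$Cmn^{3/2}\max_{0<h<1/5}\binom{m-1}{n-1}G(h)^{m-n}(1-G(h))^{n-1}\le Cm^3e^{-cm},$$

because $1-G(1/5)>0.42>n/m$. Hence $E_{m,n}(S)\sim2R_0\nu$, and (2) gives the claim on $\bar s$. □
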